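# Undecidability and the Limits of Termination Analysis for Finite-Memory Generalized Planning in Monotone Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized plans are often computed by generating finite-memory policies and keeping those that pass a sound termination test. Every such test rejects some correct policies. This would be harmless if every problem with a correct policy also had one that passes. We show that no effective test has this property, even in deterministic counter domains whose preconditions are only lower bounds.

In these *monotone* domains it is decidable whether every instance of a problem has a plan. We prove that deciding whether one finite-memory policy with threshold guards solves all instances is $\Sigma^0_3$-complete. The same holds for linear guards with any fixed bound on their coefficients, although known results on Petri nets make the question decidable without such a bound. For threshold guards, the question is $\Sigma^0_2$-complete in non-expanding domains, whose instances have finite state spaces. In general monotone domains it is already undecidable with one planning parameter.

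## 1. Introduction

Generalized planning seeks a single, finitely represented plan for infinitely many problem instances. A standard model describes an instance by counters and a plan by a finite-memory policy (FMP) that compares these counters with constants. FMPs can simulate counter machines, so their termination is undecidable. Research has therefore developed sound tests that accept increasingly large classes of policies. Srivastava (2023) gives a hierarchical test for exact increments and decrements, and proposes using it in generate-and-test synthesis.

For synthesis, a test does not have to recognize every correct policy. It only has to recognize one for each problem. This paper asks whether a sufficiently good test can do so.

If action preconditions can test for zero, the domain itself can simulate a counter machine, and even a single instance is undecidable. We therefore consider *monotone* domains, in which an action only requires that enough of each resource is available. Here one can decide whether an instance has a plan, and even whether all instances do. We prove the following results for these domains.

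1. The existence of an FMP with threshold guards that solves all instances is $\Sigma^0_3$-complete. It is thus strictly harder than the termination of a given policy. This remains true for linear guards whose coefficients have any fixed bound (Theorem 1).
2. For threshold guards and non-expanding domains, in which every instance is finite, the problem is $\Sigma^0_2$-complete (Theorem 2).
3. For threshold guards, the problem is undecidable even if instances differ in only one variable, which is never increased (Theorem 3).

The first result answers our question negatively for each of these guard languages. For every effective sound termination test, some problem has a correct policy but no correct policy that passes the test. There are also problems whose instances have plans of linear length, while every correct policy exceeds a prescribed computable time bound infinitely often. Finally, no algorithm converges to a correct policy whenever one exists (Corollary 1).

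The difficulty in proving these results is that a monotone domain cannot enforce zero tests, and there is no opponent to challenge a false one. Our construction uses two limitations of the policy instead. A policy gets only bounded warning that a resource is running out, so it must always stay close to a state from which it can finish. This forces it to simulate a machine faithfully. A policy also cannot remember a large number, which lets us force the simulation to be long.

Sec. 2 discusses earlier work and Sec. 3 defines the problem. Sec. 4 gives the construction, Sec. 5 proves the results, and Sec. 6 concludes.

## 2. Related Work

### 2.1 Counter Models and Synthesis

Levesque (2005) studied loops over a single planning parameter. For one-dimensional problems, in which the rest of the state is finite, verification and synthesis are decidable (Hu & Levesque, 2010; Hu & De Giacomo, 2011). Qualitative numeric planning obtains decidability for many counters by leaving the sizes of effects unspecified (Srivastava, Zilberstein, Immerman, & Geffner, 2011; Bonet & Geffner, 2020).

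With exact effects, analysis is available for restricted loop structures (Srivastava, Immerman, & Zilberstein, 2012) and through sound tests (Srivastava, 2023). Dong, Shi, Zeng, and Liu (2025) build an incomplete solver on such a test and observe that policy existence is undecidable in their model. That undecidability comes from zero tests in preconditions and already holds for one instance (Helmert, 2002). It does not apply to monotone domains.

Other methods construct policies from finitely many instances (Segovia-Aguas, Jiménez, & Jonsson, 2021; Francès, Bonet, & Geffner, 2021). Chen, Hofmann, Klassen, and McIlraith (2025) prove a completeness result under a goal-independence assumption. Corollary 1(c) limits what learning can guarantee for FMPs in arbitrary monotone domains.

### 2.2 Petri Nets and Games

Monotone domains are Petri nets, whose reachability problem is decidable (Mayr, 1984). Leroux (2013) showed that Presburger subsets of reachability sets can be reached without nested loops; see also Guttenberg (2024). Proposition 1 below is a direct consequence of his theorem and is included for contrast.

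Policing zero tests by the threat of a check is a standard idea for games on counters (Brázdil, Jančar, & Kučera, 2010), including games with imperfect information (Degorre et al., 2010). In our setting the only adversarial choice is the initial state, and the policy chooses its own observations. Our simulation along polygonal paths also resembles computation by piecewise-constant derivative systems (Asarin, Maler, & Pnueli, 1995). To our knowledge, the decidability of FMP existence in deterministic monotone domains has not been settled before.

## 3. Problem Formulation

A *state* over a finite set $V$ of variables is a vector $s\in\mathbb N^V$. We write $\|s\|$ for the sum of its entries.

**Definition 1.** A *monotone domain* is a finite set of actions $a=(\mathrm{pre}_a,\Delta_a)\in\mathbb N^V\times\mathbb Z^V$ with $\mathrm{pre}_a+\Delta_a\ge0$. Action $a$ is applicable in $s$ if $s\ge\mathrm{pre}_a$, and it leads to $s+\Delta_a$. Every domain includes the action $\mathit{skip}=(0,0)$. A domain is *non-expanding* if some strictly positive weight vector $w$ satisfies $w\cdot\Delta_a\le0$ for all $a$.

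In a non-expanding domain, only finitely many states are reachable from each state.

**Definition 2.** A *monotone problem* consists of a monotone domain, a set $I$ of initial states, called *instances*, and a set $G$ of goal states. Both sets are given by Presburger formulas. A *plan* for an instance is an applicable action sequence leading from it into $G$.

### 3.1 Policies and Solutions

Let $L_0$ consist of the Boolean combinations of *thresholds* $x\ge c$. For $B\ge1$, let $L_B$ consist of the Boolean combinations of linear congruences and of inequalities $\sum_x a_xx\ge c$ with integer coefficients $|a_x|\le B$. Constants and moduli are unrestricted. The union $L_\infty$ of these languages defines all Presburger sets.

**Definition 3.** An *FMP* has a finite set $Q$ of control states, an initial control state, and finitely many edges $(q,\psi,a,q')$. Such an edge is enabled at $(q,s)$ if $s$ satisfies the guard $\psi$ and $a$ is applicable. An *execution* follows enabled edges for as long as there is one. The FMP *solves* a problem if every execution from an instance is finite and ends in $G$. It is an *$L_B$-solution* if, in addition, all its guards are in $L_B$.

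With guards in $L_0$, these are the policies of Srivastava (2023) under deterministic semantics. Parallel edges can be removed by splitting control states.

**Example 1.** Suppose the goal is $j=m=0$ and the agent must first choose irrevocably between two modes. Both modes allow $j$ and $m$ to be decremented together. The first also allows $j$ to be decremented alone, and the second allows $m$ to be decremented alone. Every instance has a plan. There is no $L_0$-solution, because thresholds cannot compare two large numbers.

We use the arithmetical hierarchy as in Soare (1987). A $\Sigma^0_3$ condition has the form $\exists\forall\exists$ over a decidable predicate, and a $\Sigma^0_2$ condition has the form $\exists\forall$.

## 4. Simulating Counter Machines in Monotone Domains

### 4.1 Productive Machines

A *counter machine* has finitely many locations, registers $r_1,\dots,r_k$, and transitions $\tau=(\ell,\ell',\delta,Z)$. Here $\delta\in\{-1,0,1\}^k$, and $Z$ is a set of registers on which $\delta$ vanishes. The transition leads from $(\ell,r)$ to $(\ell',r+\delta)$, provided that $r$ vanishes on $Z$ and $r+\delta\ge0$.

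Take a deterministic machine $M_0$ with some transitions designated as *emitting*. Call all its transitions *ordinary*. We form a machine $M$ in two steps.

1. Add a new initial location $\ell_0$ with two *loading* transitions: a loop that increments $r_1$, and an exit to the initial location of $M_0$.
2. Replace each transition by a path of three, the first of which carries the test and the effect. All three inherit the designations.

Runs of $M$ start at $(\ell_0,0)$. The second step ensures:

> (E) Every transition has two distinct endpoints, and different transitions have different sets of endpoints.

Call $M$ *productive* if $M_0$ takes infinitely many emitting transitions for some initial value of $r_1$, with its other registers initially zero. Since $M_0$ is deterministic, we have:

> (P) If, for some $K$, runs of $M$ with at most $K$ loading transitions contain arbitrarily many emitting transitions, then $M$ is productive.

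**Lemma 1.** *Productivity is $\Sigma^0_3$-hard. It is $\Sigma^0_2$-hard for machines whose ordinary transitions all emit.*

*Proof.* Given a computably enumerable set $W$, let $M_0$ on input $c$ wait in turn for $c,c+1,\dots$ to appear in $W$, emitting after each. Then $M$ is productive exactly when $W$ is cofinite, which is a $\Sigma^0_3$-complete property. If all ordinary transitions emit, productivity means that $M_0$ diverges on some input. This is $\Sigma^0_2$-complete. Both completeness facts are in Soare (1987). ∎

### 4.2 The Planning Problem

The problem $P(M)$ has the following variables:

- five *parameters* $j,n,m,e,t$;
- a variable $p_\ell$ for each location, and the registers $r_1,\dots,r_k$;
- auxiliary variables $u,X,Y,z_1,z_2,o_1,o_2,w_1,w_2,y_1,y_2,y_3$;
- one variable for each *mode* in the table below.

One token moves among the mode variables, and an action requires the token of its mode. Switching modes moves the token, and *finishing* removes it. The only other preconditions are that no variable becomes negative.

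In an instance, the token is in Start, the parameters are arbitrary, and all other variables are zero. The goal is the zero vector.

A bracket such as $[n^-,z_1^+]$ denotes one action with the indicated unit effects. "Drain $x$" denotes the action $[x^-]$. There are modes $\mathrm{Sim}_\tau$ and $\mathrm{Leave}_\tau$ for every transition $\tau=(\ell,\ell',\delta,Z)$.

| Mode | Actions within the mode | Exits |
|---|---|---|
| Start | none | Left, Right or Read |
| Left | $[j^-,m^-]$; drain $j,n,e,t$ | finish |
| Right | $[j^-,m^-]$; drain $m,n,e,t$ | finish |
| Read | $[n^-,z_1^+,u^+]$; the *free actions* $[u^+]$, $[y_i^+]$, $[y_i^-]$ | Load, with effect $[p_{\ell_0}^+,Y^+]$ |
| Load | $[m^-,p_{\ell_0}^+,Y^+]$; $[e^-,p_{\ell_0}^+,Y^+,X^+,z_2^+]$ | any Sim or Leave mode |
| $\mathrm{Sim}_\tau$ | the *tick* $[t^-,p_\ell^-,p_{\ell'}^+]$, which also adds $\delta$ to $r$, and adds 1 to $X$ if $\tau$ emits | any Sim or Leave mode |
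| $\mathrm{Leave}_\tau$ | drain $j,u,p_\ell,p_{\ell'}$ and the registers outside $Z$ | Abort or Decode |
| Abort | drain $X,Y,z_1,z_2$ | finish |
| Decode | drain $X,Y,w_1,w_2$; move a unit from one of these four to another, or to $o_1$ or $o_2$ | Check |
| Check | $[z_1^-,o_1^-]$; $[z_2^-,o_2^-]$; drain $t$ | finish |

Every switch into $\mathrm{Sim}_\tau$ has a cost. It decrements $j$ if $\tau$ is loading, and it decrements $u$ otherwise.

Let $P^-(M)$ be the same problem without the free actions. Its domain is non-expanding: give the parameters weight $k+4$, the modes Start and Read weight 3, and all other variables weight 1.

Both problems contain Example 1. Hence every instance $s$ has a plan of length at most $\|s\|+1$ through Left or Right, whatever $M$ is.

A policy that cannot compare $j$ with $m$ must take the route through Read. It fixes its budget $u$ before it touches $m$ or $e$. It then simulates $M$ at scale $N=m+e+1$, using $N$ ticks per transition. If the clock $t$ runs out, it may abort. Otherwise it must reproduce $n$ and $e$ from $X$ and $Y$. The intended way to do so is to simulate $n$ emitting transitions, which gives $X=nN+e$ and $Y=N$.

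### 4.3 Coarse Policies

We treat all guard languages together. Let $H=\{j,m,e,t,z_1,z_2\}$ and $K\ge1$. Write $s\approx_K s'$ if:

- $s$ and $s'$ agree outside $H$, and
- for each $h\in H$, the values $s(h)$ and $s'(h)$ are equal, or are both at least $K$ and congruent modulo $K$.

An FMP with arbitrary predicates as guards is *coarse* if all its guards are invariant under some $\approx_K$. Every FMP with threshold guards is coarse. Applicability of the actions of $P(M)$ is invariant under every $\approx_K$.

## 5. Results

We first show that $P(M)$ has a coarse solution exactly when $M$ is productive. We then extend the construction to linear guards and derive the main theorems.

### 5.1 From Machines to Policies

**Lemma 2.** *If $M$ is productive, then $P(M)$ has an $L_0$-solution that terminates from every state. If, in addition, all ordinary transitions emit, the same holds for $P^-(M)$.*

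*Proof.* Fix a run $\rho$ of $M$ with infinitely many emitting transitions. It starts with some number $c\ge1$ of loading transitions and is deterministic afterwards. Consider the shortest prefix of $\rho$ that contains these $c$ transitions and $n$ emitting ones, and let $U(n)$ be the number of its ordinary transitions. The function $U$ is computable and $U(n)\ge n$.

The policy stops at once if the state is not an instance. If $j<c$, thresholds determine whether $j\ge m$, and it finishes through Left or Right. Otherwise it proceeds as follows.

*Read.* It exhausts $n$, copying it into $y_1$. Three counters with zero tests can compute any computable function (Minsky, 1967). The policy uses $y_1,y_2,y_3$ to add $U(n)-n$ to $u$, and then clears them. If all ordinary transitions emit, then $U(n)=n$ and no free action is needed.

*Load.* It exhausts $m$ and $e$. Now $p_{\ell_0}=Y=N$, $X=z_2=e$ and $z_1=n$.

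*Simulate.* It follows the $c$ loading transitions of $\rho$, and then the ordinary ones until $u=0$. For a transition $\tau$ with source $\ell$, it enters $\mathrm{Sim}_\tau$ and ticks until $p_\ell=0$. Between transitions, the registers hold $N$ times their values in $\rho$. Zero tests therefore identify the next ordinary transition.

If a tick is needed when $t=0$, the policy finishes through $\mathrm{Leave}_\tau$ and Abort. This reaches the goal, because $p$ vanishes outside the endpoints of $\tau$ and $r$ vanishes on its test set.

*Decode.* If the simulation completes, the policy passes through $\mathrm{Leave}_\tau$ for the last transition $\tau$, draining everything it can. It enters Decode with $X=nN+e$, $Y=N$ and $e<N$. It then divides $X$ by $Y$ in rounds.

In a round, it moves one unit from $X$ to $w_1$ and one from $Y$ to $w_2$ for as long as both are positive. If $Y=0$, it moves one unit of $w_1$ to $o_1$, drains $w_1$, restores $Y$ from $w_2$, and starts another round. Otherwise it moves all of $w_1$ to $o_2$ and drains $Y$ and $w_2$. Now $o_1=n$ and $o_2=e$, so it can finish through Check. ∎

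### 5.2 From Policies to Machines

Fix a coarse solution of $P(M)$, with control states $Q$ and constant $K$. Order its edges and consider only executions that always take the first enabled edge. Two such executions in the same control state take the same edge whenever their states are $\approx_K$-equivalent.

A *test instance* has $j=K$ and has $n,m,e,t$ all positive multiples of $K$.

**Lemma 3.** *For every $n$ there is a number $b_n$ with the following property. The execution on any test instance with this $n$ passes through Read and Load, exhausts $n,m,e$ there, and makes at most $b_n$ visits to Sim modes. At most $K$ of these visits belong to loading transitions, and each visit has at most $N$ ticks.*

*Proof.* A test instance is equivalent both to an instance with $j>m$ and to one with $j<m$. All three executions take the same exit from Start. Right fails on the first of these instances and Left fails on the second, so the exit is Read.

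The variables $m,e,t$ do not change in Read. Hence the value $u_n$ of $u$ on leaving Read depends only on $n$. Every visit to a Sim mode consumes a unit of $j$ or $u$, so we may take $b_n=K+u_n$.

The variable $n$ cannot change after Read, and $m,e$ cannot change after Load. They must therefore be exhausted. During the simulation $\sum_\ell p_\ell=N$, and all ticks of one visit decrement the same $p_\ell$. ∎

For given $n,m,e$, choose the least multiple $t$ of $K$ with $t\ge b_nN+K$. Call the resulting execution the *long execution* for $(n,m,e)$. It enters a Leave mode with $t\ge K$, so it cannot reach the goal through Abort. It must enter Decode. Let $X(n,m,e)$ be the value of $X$ at that moment. This value is $e$ plus the number of ticks of emitting transitions.

The next lemma uses the finiteness of the policy's memory.

**Lemma 4.** *For every positive integer $C$ there is an $n$ such that $X(n,m,e)\ge CN$ for pairs $(m,e)$ with arbitrarily large $N$.*

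*Proof.* When a long execution enters Decode, we have $Y=N$, $z_1=n$, $z_2=e$ and $t\ge K$. Apart from these, $X$ and the mode token, all variables are zero. Indeed, $w_1,w_2,o_1,o_2$ have not been touched, and the others can no longer be changed.

The values of $z_1$ and $z_2$ are positive multiples of $K$, and none of $z_1,z_2,t$ changes in Decode. For fixed $N$, the triple

$$(\text{control state},\ X,\ t\bmod K)$$

on entering Decode therefore determines $o_1$ and $o_2$ on entering Check. Reaching the goal requires $o_1=n$ and $o_2=e$. So, for fixed $N$, the triple determines $(n,e)$.

Choose $J>CK^2|Q|$ and let $n$ range over $K,2K,\dots,JK$. For $N=aK+1$ there are $a-1$ choices of $(m,e)$, and hence $J(a-1)$ distinct triples. If all of them had $X<CN$, then

$$J(a-1)\le |Q|\cdot C(aK+1)\cdot K.$$

This is false for all large $a$. So for each large $a$, one of the $J$ values of $n$ gives $X\ge CN$. One of these values does so for infinitely many $a$. ∎

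We next show that the simulation stays close to legal states. For $\tau=(\ell,\ell',\delta,Z)$, let $S_\tau$ be the set of nonnegative real vectors $(p,r)$ such that $p$ vanishes outside $\{\ell,\ell'\}$ and $r$ vanishes on $Z$. The union $S=\bigcup_\tau S_\tau$ is closed and invariant under positive scaling.

**Lemma 5.** *After every tick of a long execution, $(p,r)$ is within distance $2K$ of $S$ in the maximum norm.*

*Proof.* Consider the $i$-th tick. Let $t'$ be the multiple of $K$ with $i+K\le t'<i+2K$. Run the policy on the test instance with the same $n,m,e$ and clock $t'$.

Up to and including the $i$-th tick, the two clocks remain at least $K$ and congruent modulo $K$. The two executions thus take the same edges and reach the same $(p,r)$.

The second execution now has fewer than $2K$ ticks left. It must enter some mode $\mathrm{Leave}_\tau$. At that moment $(p,r)\in S_\tau$, because the coordinates that vanish on $S_\tau$ can never be changed again. Until then only ticks change $(p,r)$, each by at most 1 in every coordinate. ∎

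The error is independent of $N$, and so is the bound on the number of visits. Letting $N$ grow therefore yields an exact computation.

**Lemma 6.** *If $P(M)$ has a coarse solution, then $M$ is productive.*

*Proof.* Fix $C$. Take the number $n$ and the sequence of long executions with $N\to\infty$ given by Lemma 4. By Lemma 3, we can pass to a subsequence in which:

- the visits belong to one fixed sequence $\tau_1,\dots,\tau_b$ of transitions, and
- the number of ticks in visit $i$, divided by $N$, converges to some $\lambda_i\ge0$.

At most $K$ of these transitions are loading. Since $X\ge CN$ and $e<N$,

$$\sum_{i:\ \tau_i\text{ emits}}\lambda_i\ \ge\ C-1.\tag{1}$$

Let $d_\tau$ be the effect of a tick of $\tau$ on $(p,r)$, and let $\mathbf 1_\ell$ be the unit vector of location $\ell$. Consider the polygonal path that starts at $(\mathbf 1_{\ell_0},0)\in S$ and has the segments $\lambda_id_{\tau_i}$. Every point on it is a limit of vectors $(p,r)/N$ from the long executions. By Lemma 5, the whole path lies in $S$.

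Delete segments with coefficient zero, and merge consecutive segments of the same transition. This preserves (1). We claim that all coefficients are now at most 1, that all but possibly the last equal 1, and that the transitions before the last form a run of $M$.

Suppose inductively that a segment $\lambda d_\tau$ starts at $(\mathbf 1_\ell,r)$, where $(\ell,r)$ is the configuration reached by the run so far.

- Nonnegativity of $p$ forces $\ell$ to be the source of $\tau$, and forces $\lambda\le1$.
- At interior points of the segment, the support of $p$ consists of the two endpoints of $\tau$. By (E), such points can belong to $S$ only through $S_\tau$. Since $\tau$ does not change its tested registers, $r$ vanishes on them.
- Suppose that $\lambda<1$ and that a segment for some $\tau'\ne\tau$ follows. Just after that segment begins, $p$ is positive at all endpoints of $\tau$ and $\tau'$. By (E) there are at least three of these, which is impossible in $S$.

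Thus a segment that is not the last has $\lambda=1$. Its endpoint $(\mathbf 1_{\ell'},r+\delta)$ is nonnegative, so $\tau$ is a legal step of $M$. This proves the claim.

By (1), the resulting run has at least $C-2$ emitting transitions. It has at most $K$ loading transitions, and $C$ was arbitrary. Property (P) shows that $M$ is productive. ∎

### 5.3 Linear Guards

A change of coordinates makes guards with bounded coefficients coarse.

**Lemma 7.** *For $B\ge1$ one can compute from $M$ a monotone problem $P_B(M)$ that has an $L_B$-solution exactly when $M$ is productive. If it has one, it has one that terminates from every state. Its goal is $\{0\}$, its instances are defined by a conjunction of $L_B$-inequalities, and every instance $s$ has a plan of length at most $\|s\|+1$.*

*Proof.* Order the variables with those of $H$ first. Define $Ts=\hat s$ from the last coordinate to the first by

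$$\hat s(v)=s(v)\quad(v\notin H),\qquad \hat s(h)=s(h)+B\sum_{v>h}\hat s(v)\quad(h\in H).$$

The map $T$ is a linear bijection of $\mathbb Z^V$ with a nonnegative matrix. The problem $P_B(M)$ has instances $T(I)$ and goal $\{0\}$. Each action $a$ has effect $T\Delta_a$. It keeps its preconditions outside $H$ and requires only nonnegativity on $H$.

*Plans correspond.* An action applicable at $s$ is applicable at $Ts$, so plans for $s$ are plans for $Ts$. Since $\|Ts\|\ge\|s\|$, the bound on plan length follows.

Conversely, pull a plan for $Ts$ back through $T^{-1}$. Coordinates outside $H$ are unchanged, so the sequence respects the modes. Each variable of $H$ starts nonnegative, ends at zero, and never increases after a decrease. It is therefore never negative, and the sequence is a plan for $s$.

*Productivity gives a solution.* Take the policy of Lemma 2 and conjoin each guard with the precondition of its action. Replace each threshold $s(h)\ge c$ with $h\in H$ by

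$$\hat s(h)-B\sum_{v>h}\hat s(v)\ge c.$$

Such inequalities and their complements, together with thresholds, also define $T(I)$. Use that definition as the initial test. The resulting $L_B$-policy has the corresponding executions from $T(I)$ and stops at once elsewhere.

*A solution gives productivity.* Take an $L_B$-solution of $P_B(M)$ and replace each guard $\psi$ by $\psi\circ T$. At corresponding reachable configurations, the two policies have the same enabled edges. One direction follows from preservation of applicability. For the other, an edge enabled in $P_B(M)$ lies on a successful execution, which pulls back to a plan. The new policy therefore solves $P(M)$.

It remains to show that it is coarse. A congruence is invariant under $\approx_K$ if its modulus divides $K$. An inequality that mentions no variable of $H$ is always invariant. In any other inequality $\sum_v a_v\hat s(v)\ge c$, let $h\in H$ be the first variable with $a_h\ne0$. Passing to the complementary inequality if necessary, assume $a_h\ge1$. Then

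$$\sum_v a_v\hat s(v)=a_hs(h)+\sum_{v>h}(a_hB+a_v)\,\hat s(v).$$

Since $|a_v|\le B$, this is a nonnegative integer combination of the coordinates of $s$. On two $\approx_K$-equivalent states, its values are either equal or both at least $K$. The inequality is thus invariant once $K\ge c$. A suitable common multiple $K$ works for all guards, and Lemma 6 applies. ∎

### 5.4 Policy Existence and Certification

**Theorem 1.** *For every fixed $B\in\mathbb N$, deciding whether a monotone problem has an $L_B$-solution is $\Sigma^0_3$-complete. Hardness holds for a family of problems in which:*

- *the goal is $\{0\}$ and the set of instances is defined in $L_B$;*
- *every instance $s$ has a plan of length at most $\|s\|+1$;*
- *if an $L_B$-solution exists, then one exists that terminates from every state.*

*Proof.* An FMP branches finitely. By König's lemma, it is a solution exactly when for every instance there is a bound within which all executions end in $G$. Existence of a solution is therefore $\Sigma^0_3$. For $B=0$, hardness follows from Lemmas 1, 2 and 6, with $P_0(M)=P(M)$. For $B\ge1$ it follows from Lemmas 1 and 7. ∎

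**Theorem 2.** *For non-expanding domains, deciding whether a monotone problem has an $L_0$-solution is $\Sigma^0_2$-complete. Hardness holds under the three restrictions of Theorem 1.*

*Proof.* Whether an FMP solves a given instance is decidable, since only finitely many configurations are reachable. This gives the upper bound.

For hardness, use $P^-(M)$ for machines whose ordinary transitions all emit. Lemma 2 gives a solution if $M$ is productive. Any $L_0$-solution also solves $P(M)$, so Lemma 6 gives the converse. Now apply Lemma 1. ∎

A *sound termination test* is a computably enumerable set of pairs $(P,\Phi)$ such that the FMP $\Phi$ terminates on all instances of $P$. This covers every sound algorithmic test, as well as proof search in any sound, effectively axiomatized theory. A *sound verifier* is defined in the same way, with the requirement that $\Phi$ solves $P$.

**Corollary 1.** *Fix $B\in\mathbb N$.*

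*(a) For every sound termination test, some monotone problem has an $L_B$-solution but has no $L_B$-solution accepted by the test.*

*(b) For every computable function $f$, some monotone problem has an $L_B$-solution, but each of its $L_B$-solutions has executions longer than $f(\|s\|)$ on infinitely many instances $s$.*

*(c) No algorithm, given a monotone problem, outputs an infinite sequence of FMPs that stabilizes on an $L_B$-solution whenever one exists.*

*(d) For every sound verifier, some problem with a non-expanding domain has an $L_0$-solution but has no $L_0$-solution accepted by the verifier.*

*All four statements hold under the three restrictions of Theorem 1.*

*Proof.* We work within the hard families of Theorems 1 and 2.

(a) Consider the condition that the test accepts some $L_B$-policy that has no finite execution from an instance ending outside $G$. This condition is $\Sigma^0_2$ and implies that a solution exists. By Theorem 1, it cannot be equivalent to the existence of a solution.

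(b) Consider the condition that, for some $L_B$-policy and some constant $C$, all executions from every instance $s$ end in $G$ within $f(\|s\|)+C$ steps. This is also $\Sigma^0_2$ and implies that a solution exists. It therefore fails for some problem that has a solution. A solution exceeding $f$ on only finitely many instances would satisfy it.

(c) With a $\Sigma^0_2$ oracle, we could decide whether the sequence stabilizes, find its limit, and decide whether that limit is an $L_B$-solution. This would decide a $\Sigma^0_3$-complete problem, which is impossible with such an oracle.

(d) The existence of an accepted solution is computably enumerable. By Theorem 2, the existence of a solution is not. ∎

### 5.5 A Single Planning Parameter

The construction above has five parameters. For undecidability alone, one suffices. We use the following theorem of Pheidas (1987). It is undecidable whether a finite system of linear equations and *power constraints*, of the form "$x_b=2^ix_a$ for some $i\in\mathbb N$", has a solution in $\mathbb N$.

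**Theorem 3.** *The existence of an $L_0$-solution is undecidable for monotone problems whose instances differ in only one variable, even if no action increases that variable and every instance has a plan of linear length.*

*Proof.* Take such a system, and write both sides of each equation with nonnegative coefficients. Introduce an accumulator for each side, and three variables $f,g,g'$ for each power constraint. There are also variables $t,o,u,v,v'$ and modes as before. Initially $t$ is arbitrary and all other variables, apart from the mode token, are zero. The goal is zero.

The agent first chooses between two routes. On the first, it increments $o$ freely, then switches to a mode with the action $[o^-,t^-]$, and finishes. This gives every instance a plan of linear length.

On the second route, it increments $u$ freely. It then switches to a mode whose action is $[t^-,v^+]$ and also adds to each accumulator the constant term of its side. Next come the following *transfer modes*. Each has one action, and entering one costs a unit of $u$.

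- Mode $A_i$ has the action $[v^-,v'^+]$. This also adds the coefficient of $x_i$ to each accumulator. For each power constraint, it adds 1 to $g$ if $a=i$, and 1 to $f$ if $b=i$.
- Mode $A'$ has the action $[v'^-,v^+]$.
- Each power constraint has two *doubling modes*. One subtracts 1 from $g$ and adds 2 to $g'$. The other has the action $[g'^-,g^+]$.

These modes may be visited in any order, except that no $A$-mode follows a doubling mode. A final mode can drain $u,v,v'$, decrement the two accumulators of an equation together, decrement $f$ and $g$ of a constraint together, and finish.

If the system has a solution, a policy can store the corresponding sequence of transfers and run each until its source is empty. The quantities compared in the final mode are then the values from the solution multiplied by the initial $t$. The policy reaches the goal.

Conversely, take an $L_0$-solution, resolve its choices as in Sec. 5.2, and let $K\ge1$ exceed its thresholds. For all initial values $t=N\ge K$, it behaves identically until it changes $t$. It therefore cannot use the first route, and it chooses a budget $u$ independent of $N$. It must also exhaust $t$ before the transfers.

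In a transfer mode, all increasing variables are at least $K$ after $K$ applications of the action. From then on, while the source is at least $K$, the next edge depends only on the control state. If a control state repeats, the policy stays in the mode until the source falls below $K$. Every visit therefore either makes at most $K+|Q|$ applications or leaves fewer than $K$ units in its source.

Let $N\to\infty$ along a subsequence on which the sequence of visits, and the alternative holding for each visit, are fixed. Divide all values by $N$. In the limit, each visit either does nothing or empties its source.

Hence $(v,v')$ is $(1,0)$ or $(0,1)$ between visits. Let $x_i$ count the visits to $A_i$ that move this unit. When the $A$-modes are over, each accumulator holds the value of its side, and $(f,g,g')=(x_b,x_a,0)$ for each constraint. Afterwards, one of $g,g'$ is always zero between visits, and the other is $x_a$ times a power of 2. The final mode forces equal accumulators, $f=g$ and $g'=0$. So the numbers $x_i$ solve the system. ∎

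### 5.6 Unrestricted Coefficients

The bound on coefficients in Theorem 1 cannot be removed. Leroux (2013) proves that, for every Presburger subset of the reachability set of a vector addition system, there are action sequences $\sigma_1,\dots,\sigma_h$ such that each element of the subset is reached by a sequence in $\sigma_1^*\cdots\sigma_h^*$. The standard encoding transfers this statement to Petri nets.

**Proposition 1** (a consequence of Leroux, 2013). *A monotone problem has an $L_\infty$-solution exactly when every instance has a plan. This is decidable. If it holds, one can compute a solution that is a sequence of simple loops.*

*Proof.* Suppose every instance has a plan. Since $G$ is semilinear, a Petri net can generate an arbitrary element of $G$ and then run the reversed actions. Its reachability set contains a copy of $I$. Apply Leroux's theorem, erase the auxiliary actions, and reverse the sequences. This gives $\sigma_1,\dots,\sigma_h$ such that every instance has a plan in $\sigma_1^*\cdots\sigma_h^*$.

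Put $R_{h+1}=G$. Let $R_i$ be the set of states from which some power of $\sigma_i$ is applicable and leads into $R_{i+1}$. These sets are effectively Presburger, because a positive power is applicable exactly when the preconditions of its first and last iterations hold. We have $I\subseteq R_1$.

For $i=1,\dots,h$, the policy repeats $\sigma_i$ until the state lies in $R_{i+1}$. Each repetition reduces the least number of repetitions still needed. The policy is therefore a solution. The converse implication is immediate.

To decide the question, search in parallel for sequences with $I\subseteq R_1$ and for an instance without a plan. The latter property is decidable (Mayr, 1984). Exactly one search succeeds. ∎

## 6. Conclusions

Finite-memory generalized planning is undecidable for reasons that do not come from planning individual instances. In monotone domains, policy existence is $\Sigma^0_3$-complete for threshold guards and for every fixed bound on the coefficients of linear guards. For these policy classes, stronger termination tests can extend the reach of generate-and-test synthesis but cannot make it complete. Completeness becomes possible when the synthesis procedure may choose arbitrary Presburger guards for the problem at hand.

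Our lower bounds concern policies with finite memory and do not cover programs with private unbounded registers. The number of variables in our reductions also grows with the input. The case of private registers, the least number of variables needed for undecidability, and the exact degree of the one-parameter problem remain open.
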